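\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Dimension-Free Learnability of Non-Convex Losses\\ via Branching Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how far stochastic convex optimization extends to non-convex Lipschitz losses before its sample complexity must grow with the dimension. For losses made of $P\ge2$ convex pieces, a tree of SGD trajectories that branches over the pieces contains a nearly global minimizer of the population risk. Selecting from this tree attains excess risk $\eps$ with $O(\log P/\eps^3)$ samples in every dimension, and we prove a matching lower bound. For $\alpha$-strongly convex pieces the optimal order is $\log P/(\eps^2\max\{\alpha,\eps\})$. We then prove a converse. For \emph{every} class of Lipschitz losses containing the convex ones, a local count of pieces determines the sample complexity up to factors polynomial in $1/\eps$. Consequently, such classes are learnable independently of dimension if and only if they are uniformly weakly lower semicontinuous. Regularized empirical risk minimization learns all of them, but on piecewise convex losses its rate is $n^{-1/4}$ instead of the optimal $n^{-1/3}$. We apply the results to clipped, quasi-convex, multi-index and mixture losses.
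\end{abstract}

\section{Introduction}
A learner receives i.i.d.\ copies $z_1,\dots,z_n$ of a random variable $Z$. It seeks a point of a convex set $\Theta\subset\R^d$ with small \emph{excess risk}
\[
\cE(\theta):=F(\theta)-\min_{\Theta}F,\qquad F(\theta):=\E[f(\theta;Z)].
\]
If the losses $f(\,\cdot\,;z)$ are convex and $1$-Lipschitz on the unit ball, $\Theta(\eps^{-2})$ samples are needed for excess risk $\eps$, whatever the dimension \cite{NY83}. Uniform convergence does not explain this. Both uniform convergence and empirical risk minimization (ERM) can require a sample size that grows with $d$ \cite{SSSS10,Fel16,CLY24,BL26}.

Much less is known without convexity. Dimension-free guarantees are available under gradient domination with a generalized linear structure \cite{FSS18}, or under very small negative curvature \cite{RR21}. Other results rely on compactness properties of specific infinite-dimensional problems \cite{MU22,MS24}. Learnability in general is equivalent to the existence of a stable, asymptotically ERM rule \cite{SSSS10}, but this does not tell us which losses admit such a rule. For unrestricted learning problems, there are even set-theoretic obstacles to a characterization by a combinatorial dimension \cite{BHMSY19}.

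Park, \c{S}im\c{s}ekli and Erdogdu \cite{PSE22} proposed a different measure of non-convexity: the number $P$ of strongly convex and smooth pieces of the loss. They covered the trajectories of constant step-size SGD by enumerating the samples and the pieces used in its last steps. This gave a generalization gap of order $\sqrt{\log n\log(nP)/n}$. Later work on SGD attractors also concerns the gap \cite{SEHKS23,TKSB26}. The excess risk is left open in \cite{PSE22}, since SGD need not approach a global minimum. Two questions arise. Does $\log P$ control the number of samples needed to find a \emph{global} minimizer? And is a bound on the number of pieces only one sufficient condition among many, or is some form of it necessary? We answer both.

\begin{itemize}[leftmargin=12pt]
\item \textbf{The optimal rate for piecewise convex losses.} For $P\ge2$ pieces that are $\alpha$-strongly convex, $\alpha\ge0$, the sample complexity in the worst case over $d$ is
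\begin{equation}\label{eq:rate}
\Theta\Big(\frac{\log P}{\eps^2\max\{\alpha,\eps\}}\Big),
\end{equation}
with no hidden logarithms. A second convex piece therefore changes $\eps^{-2}$ to $\eps^{-3}$. The optimal learner searches the cover that \cite{PSE22} used as a proof device.
\item \textbf{A characterization of learnability.} We define a local number of pieces $P_\cF(\xi)$ for an arbitrary class $\cF$ of Lipschitz losses. If $\cF$ contains the convex losses, its sample complexity satisfies
\[
c\,\frac{\log P_\cF(8\eps)}{\log(2/\eps)}\le n_\cF(\eps)\le C\,\frac{\log (2P_\cF(c\eps))}{\eps^3}.
\]
Dimension-free learnability is then equivalent to uniform weak lower semicontinuity, and also to the success of $\ell_2$-regularized ERM. However, no choice of the regularization parameter attains \eqref{eq:rate}.
\item \textbf{Consequences for specific models.} Clipped convex losses have sample complexity $\Theta(\eps^{-3})$, and so do quasi-convex losses up to a factor $\log\log(1/\eps)$. A $K$-index loss plus a convex loss has sample complexity $\Theta(K\eps^{-3})$. Mixtures of $K$ convex models need $O(K\log(2K)\,\eps^{-3})$ samples.
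\end{itemize}

\textbf{Notation and problem setup.} Let $[k]=\{1,\dots,k\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\cB_r^d$ be the closed ball of radius $r$ about the origin. The domain $\Theta\subseteq\cB_1^d$ is non-empty, compact and convex, with projection $\Pi_\Theta$, and the losses are $1$-Lipschitz. Other radii and Lipschitz constants follow by rescaling. Subtracting a function of $z$ from $f$ does not change $\cE$, so we may assume that $f$ is bounded. We write $\hat F$ for the empirical risk. Learners observe the functions $f(\,\cdot\,;z_i)$, may be randomized, and output a point of $\Theta$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Main results}\label{sec:main}
Section~\ref{sec:cover} constructs the cover, and Section~\ref{sec:rate} derives the optimal rate from it. The converse is in Section~\ref{sec:char}.

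\subsection{A branching cover of the near-minimizers}\label{sec:cover}
We replace the subgradient of a convex function by a short list of candidates.

\begin{definition}\label{def:branch}
A function $g:\Theta\to\R$ has ``$(P,\alpha,\xi)$-branching subgradients of norm $G$'' if for every $\phi\in\Theta$ there are $v_1,\dots,v_P\in\cB_G^d$ such that
\begin{equation}\label{eq:branch}
g(\theta)\ge g(\phi)+\min_{p\in[P]}\ip{v_p}{\theta-\phi}+\frac\alpha2\|\theta-\phi\|^2-\xi\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{definition}

Continuous piecewise convex functions have this property regardless of the shape of the pieces. In particular, they need not be minima of convex functions.

\begin{lemma}\label{lem:pieces}
Let $h_1,\dots,h_P$ be $\alpha$-strongly convex on $\Theta$, with subgradients $\nabla h_p$ of norm at most $1$. Let $g$ be continuous with $g(\theta)\in\{h_1(\theta),\dots,h_P(\theta)\}$ for all $\theta$. Then \eqref{eq:branch} holds with $v_p=\nabla h_p(\phi)$ and $\xi=0$. In particular, $g$ is $1$-Lipschitz.
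\end{lemma}
\begin{proof}
Put $u=\theta-\phi$ and $\psi(s)=g(\phi+su)-s\min_p\ip{v_p}u-\alpha s^2\|u\|^2/2$ for $s\in[0,1]$. Define $\psi_p$ in the same way with $h_p$ in place of $g$. Each $\psi_p$ is convex and minimized at $0$, hence non-decreasing. Suppose that $\psi(1)<\psi(0)$, and choose $P+1$ distinct levels between these values. By continuity, the first time at which $\psi$ reaches a level is later for lower levels. At two of these times $\psi$ agrees with the same $\psi_p$, which contradicts monotonicity. Thus $\psi(1)\ge\psi(0)$, which is \eqref{eq:branch}.
\end{proof}

The slack $\xi$ accommodates the gradient perturbations of \cite{PSE22}. If $g$ is differentiable and each $\nabla g(\theta)$ is within $\xi$ of some $\nabla h_p(\theta)$, then $\psi'\ge-2\xi$ above, so \eqref{eq:branch} holds with slack $2\xi$.

\begin{assumption}\label{asm}
Each $f(\,\cdot\,;z)$ is $1$-Lipschitz and has $(P,\alpha,\xi)$-branching subgradients $v_p(\phi;z)$ of norm $1$, measurable in $(\phi,z)$, where $\alpha\in[0,1]$.
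\end{assumption}

Fix $\phi_0\in\Theta$. For an accuracy $\eps\in(0,4]$, set
\[
T=\Big\lceil\frac{8}{\eps\max\{\alpha,\eps\}}\Big\rceil,\qquad
\eta_t=\begin{cases}2/\sqrt T&\text{if }\eps\ge\alpha,\\ 4/(\alpha(t+1))&\text{if }\eps<\alpha,\end{cases}\qquad
H(\eps)=\frac{\log(2P)}{\eps\max\{\alpha,\eps\}}.
\]

\begin{definition}
Given i.i.d.\ samples $z_1,\dots,z_T$, the ``branching cover'' $\cC_\eps$ consists of all points $\phi_0,\dots,\phi_T$ generated by
\begin{equation}\label{eq:sgd}
\phi_t=\Pi_\Theta\big(\phi_{t-1}-\eta_tv_{p_t}(\phi_{t-1};z_t)\big)
\end{equation}
as $(p_1,\dots,p_T)$ ranges over $[P]^T$. Thus $|\cC_\eps|\le(2P)^T\le e^{24H(\eps)}$.
\end{definition}

In \cite{PSE22}, the relevant branch follows the pieces that are active along an SGD run. We use a different branch, which at every step takes the piece pointing best towards a target $\theta$, whether or not that piece is active. We measure its progress by the divergence
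\[
D(\theta,\phi;z):=f(\theta;z)-f(\phi;z)-\min_p\ip{v_p(\phi;z)}{\theta-\phi}+\xi\ \ge\ \frac\alpha2\|\theta-\phi\|^2
\]
and its mean $D(\theta,\phi):=\E[D(\theta,\phi;Z)]$.

\begin{lemma}\label{lem:tree}
Under Assumption~\ref{asm}, every $\theta\in\Theta$ satisfies
\[
\E\Big[\min_{\phi\in\cC_\eps}\big\{\cE(\phi)+D(\theta,\phi)\big\}\Big]\le2\cE(\theta)+2\xi+\eps.
\]
\end{lemma}
\begin{proof}
Follow the branch on which $p_t$ minimizes $\ip{v_p(\phi_{t-1};z_t)}{\theta-\phi_{t-1}}$. Write $a_t=\E\|\phi_t-\theta\|^2$, $Q_t=\E[\cE(\phi_t)+D(\theta,\phi_t)]$ and $e=\cE(\theta)+\xi$. Projection is non-expansive and $z_t$ is independent of $\phi_{t-1}$, so
\[
a_t\le a_{t-1}+2\eta_t\E\min_p\ip{v_p(\phi_{t-1};z_t)}{\theta-\phi_{t-1}}+\eta_t^2=a_{t-1}+2\eta_t(e-Q_{t-1})+\eta_t^2.
\]
We sum this recursion as in the convex case \cite{NY83,LSB12}. If $\eps\ge\alpha$, then $a_0\le4$ gives $\frac1T\sum_{t=1}^TQ_{t-1}\le e+2/\sqrt T\le e+\eps$. If $\eps<\alpha$, we use $2Q_{t-1}\ge Q_{t-1}+\alpha a_{t-1}/2$ to get
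\[
tQ_{t-1}\le\frac\alpha4\big(t(t-1)a_{t-1}-(t+1)ta_t\big)+2te+\frac4\alpha.
\]
Summing gives $\min_tQ_{t-1}\le2e+8/(\alpha(T+1))\le2e+\eps$. The expectation in the lemma is at most each $Q_t$.
\end{proof}

Taking $\theta$ to be a minimizer shows that the cover contains a nearly optimal point. Applying the lemma to all near-minimizers gives more: their losses have small metric entropy, although the entropy of the whole class may grow with $d$. Let $B\in(0,2]$ satisfy $|f(\theta;z)-f(\theta';z)|\le B$ for all $\theta,\theta',z$. The value $B=2$ is always valid. Put
\[
\Theta_\eps=\{\theta:\cE(\theta)\le\eps\},\quad \varrho(\theta,\theta')^2=\E\big[(f(\theta;Z)-f(\theta';Z))^2\big],\quad \omega(\eps)=\min\Big\{B,\,10\sqrt{\tfrac{\eps}{\max\{\alpha,\eps\}}}\Big\}.
\]

\begin{lemma}\label{lem:entropy}
Under Assumption~\ref{asm}, let $\eps\in(0,4]$ with $\eps\ge\xi$. There is a set $U\subseteq\Theta_\eps$ with $\log|U|\le CH(\eps)$ such that every $\theta\in\Theta_\eps$ has some $\theta'\in U$ with $\varrho(\theta,\theta')^2\le21\,\eps\,\omega(\eps)$.
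\end{lemma}
The proof is in Appendix~\ref{pf:entropy}.

\subsection{Piecewise convex case: The optimal sample complexity}\label{sec:rate}
The \emph{branching learner} at accuracy $\eps$ and confidence $\delta$ builds $\lceil\log_2(2/\delta)\rceil$ copies of $\cC_\eps$ from disjoint blocks of samples. It returns the point of their union with the smallest empirical risk on the remaining samples.

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2)$, and let Assumption~\ref{asm} hold with $\xi\le c\eps$. If
\[
n\ge C\Big(\frac{\log(2P)}{\eps^2\max\{\alpha,\eps\}}+\frac{\log(1/\delta)}{\eps^2}\Big),
\]
then the branching learner at accuracy $c\eps$ has excess risk at most $\eps$ with probability at least $1-\delta$. When $\alpha=0$, the first term may be replaced by $B\log(2P)/\eps^3$.
\end{theorem}

\textbf{Remark.} Enumerating the labelings of a small sample and then validating is a familiar device in clustering and in agnostic learning \cite{KSS10,HKLM22}. For $\alpha=0$, a union bound over $\cC_\eps$ would give only $\log(2P)/\eps^4$. The improvement rests on the fact that a bounded non-negative divergence with small mean has small variance. Carmon, Livni and Yehudayoff \cite{CLY24} used this fact for the Bregman divergence at the minimizer of a convex risk. Here there may be exponentially many separated minimizers, so we chain through the sets of Lemma~\ref{lem:entropy} at all accuracies. See Appendix~\ref{pf:upper}.

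The bound cannot be improved, even for smooth pieces.

\begin{theorem}\label{thm:lower}
Let $P\ge2$, $\alpha\in[0,1/40]$ and $\eps\in(0,c]$. For some $d\le C\log P/\max\{\alpha,\eps\}^2$, there is a loss on $\Theta=\cB_1^d$ with the following properties. Each $f(\,\cdot\,;z)$ is a minimum of at most $P$ functions that are $\alpha$-strongly convex and $1$-Lipschitz, with $3$-Lipschitz gradients. Any learner that attains excess risk $\eps$ with probability $3/4$ under every distribution needs
\[
n\ge\frac{c\log P}{\eps^2\max\{\alpha,\eps\}}.
\]
Moreover, if $\alpha=0$ and the learner accesses its samples only by querying the values and gradients of their pieces at points of $\Theta$, it needs $P^{c/\eps^2}$ queries, however large $n$ is.
\end{theorem}

For $P=1$ the optimal order is $1/(\eps\max\{\alpha,\eps\})$ \cite{NY83,ABRW12,LSB12}. Passing to $P\ge2$ pieces thus costs a factor of order exactly $\log P/\eps$. For $\alpha=0$ and constant $\delta$, the branching learner makes $P^{O(1/\eps^2)}$ queries, which is optimal up to the constant in the exponent.

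The proof, in Appendix~\ref{pf:lower}, builds on Feldman's convex loss, which penalizes a random collection of spherical caps \cite{Fel16}. That loss defeats ERM, but a good learner simply avoids the caps. We add a concave term with $P$ linear pieces that forces every successful learner into one particular cap.

\subsection{General case: A characterization of learnability}\label{sec:char}
Call a class $\cF$ of $1$-Lipschitz functions on $\Theta$ \emph{admissible} if it contains every convex $1$-Lipschitz function. No other structure is assumed. We identify a data point with its loss, so a data distribution is a Borel probability measure on $\cF$ under the supremum norm.

\begin{definition}
The ``sample complexity'' $n_\cF(\eps)$ is the least $n\ge1$ for which some learner attains excess risk at most $\eps$ with probability at least $3/4$ under every distribution on $\cF$. The ``branching number'' $P_\cF(\xi)$ is the least $P$ such that every $g\in\cF$ has $(P,0,\xi)$-branching subgradients of norm $32$.
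\end{definition}

\begin{theorem}\label{thm:char}
For every admissible class $\cF$, in every dimension, and every $\eps\in(0,1]$,
\[
c\,\frac{\log P_\cF(8\eps)}{\log(2/\eps)}\le n_\cF(\eps)\le C\,\frac{\log(2P_\cF(c\eps))}{\eps^3}.
\]
\end{theorem}

\textbf{Remark.} The branching number is computed from one function at one base point, and it involves no distribution or algorithm. The lower bound says that any successful learner certifies a bound on it. The factor $\eps^{-3}$ in the upper bound is necessary by Theorem~\ref{thm:lower}.

For the lower bound, we consider the displacements from $\phi$ along which some $g\in\cF$ drops by $\Delta$. If few halfspaces of margin $\Delta/16$ cover them, their normals provide branching subgradients. Otherwise, an argument in the style of Alon and Kleitman \cite{AK92} produces many displacements of which only a few point in any common direction. Random convex losses can then hide one of these from the learner. The details are in Appendix~\ref{pf:char}.

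We next compare with the standard estimator, a measurable minimizer $\hat\theta_\lambda$ of $\hat F(\theta)+\frac\lambda2\|\theta\|^2$ over $\Theta$. For convex Lipschitz losses it attains the optimal rate \cite{SSSS10}.

\begin{theorem}\label{thm:erm}
\emph{(a)} Under Assumption~\ref{asm}, for every $\lambda\in(0,1]$,
\[
\E[\cE(\hat\theta_\lambda)]\le\frac\lambda2+C\,\frac{\log(2n)}{\lambda}\sqrt{\frac{\log(2P)}n}+C\sqrt{\frac\xi\lambda}.
\]
\emph{(b)} Let $P\ge2$ and $n\ge C\log P$. There is a problem whose losses are minima of at most $P$ convex $1$-Lipschitz functions such that, with probability at least $1/2$, we have $\cE(\hat\theta_\lambda)\ge c(\log P/n)^{1/4}$ simultaneously for all $\lambda\ge0$ and all minimizers $\hat\theta_\lambda$.
\end{theorem}

On piecewise convex losses, the best rate on the regularization path is therefore $(\log P/n)^{1/4}$ up to a factor $\sqrt{\log n}$. The branching learner attains $(\log P/n)^{1/3}$. Qualitatively, however, the two methods learn the same classes.

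\begin{corollary}\label{cor:equiv}
Let $(\cF_i)_i$ be any family of admissible classes, on domains $\Theta_i$ of arbitrary dimensions. The following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The family is learnable independently of dimension: $\sup_in_{\cF_i}(\eps)<\infty$ for all $\eps>0$.
\item The branching numbers are bounded: $\sup_iP_{\cF_i}(\xi)<\infty$ for all $\xi>0$.
\item The family is uniformly weakly lower semicontinuous: for every $\xi>0$ there are $k\in\mathbb N$ and $\gamma>0$ such that, for all $i$, $g\in\cF_i$ and $\phi\in\Theta_i$, some vectors $e_1,\dots,e_k$ of norm at most $1$ satisfy
\[
\theta\in\Theta_i,\quad\max_{j\in[k]}|\ip{e_j}{\theta-\phi}|\le\gamma\quad\Longrightarrow\quad g(\theta)\ge g(\phi)-\xi.
\]
\item For every $\eps>0$ there are $n$ and $\lambda$ such that $\E[\cE(\hat\theta_\lambda)]\le\eps$ for all $i$ and all distributions on $\cF_i$.
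\end{enumerate}
\end{corollary}

Weak lower semicontinuity is the classical hypothesis for the \emph{existence} of minimizers on a ball of a Hilbert space. The corollary shows that its uniform version is exactly what is needed to \emph{learn} them. The proofs are in Appendices~\ref{pf:erm} and \ref{pf:equiv}.

\section{Applications}\label{sec:app}
Each class below contains the convex losses, so uniform convergence gives no dimension-free bound for any of them. Sample complexities are taken in the worst case over $d$, with $\eps\le c$. The proofs are in Appendix~\ref{pf:app}.

\subsection{Clipped and quasi-convex losses}
A common protection against outliers is to replace a convex loss $h$ by the clipped loss $\min\{h,\tau\}$ with $\tau\in\R$. Clipped losses are quasi-convex, meaning that their sublevel sets are convex. Averaging destroys quasi-convexity, and the guarantee of \cite{HLS15} accordingly assumes a form of it for mini-batch averages. We need it only for individual losses.

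\begin{theorem}\label{thm:clip}
On $\cB_1^d$, clipped convex $1$-Lipschitz losses have sample complexity $\Theta(\eps^{-3})$. Quasi-convex $1$-Lipschitz losses have sample complexity between $c\eps^{-3}$ and $C\eps^{-3}\log\log(1/\eps)$.
\end{theorem}

\subsection{Multi-index models with a convex component}
Let $f(\theta;z)=\ell(U_z\theta;z)+h(\theta;z)$ on $\cB_1^d$. Here $U_z\in\R^{K\times d}$ has operator norm at most $1$, $\ell(\,\cdot\,;z)$ is an arbitrary $1$-Lipschitz function, and $h(\,\cdot\,;z)$ is convex and $1$-Lipschitz. Compared with the multi-index model of \cite{PSE22}, $\ell$ need not be smooth, and the quadratic regularizer becomes a data-dependent convex term.

\begin{theorem}\label{thm:index}
This class has sample complexity $\Theta(K\eps^{-3})$.
\end{theorem}

\subsection{Mixtures and clustering with convex costs}
Let $\theta=(\theta_j)_{j=1}^K\in(\cB_1^d)^K$ and $f(\theta;z)=\min_{j\in[K]}h_j(\theta_j;z)$, where each $h_j(\,\cdot\,;z)$ is convex and $1$-Lipschitz. For $K$-means itself, rates of order $n^{-1/2}$ are known \cite{Cao26}. The general model also covers mixtures of vector-valued linear predictors with convex losses, where uniform convergence can fail for a single component \cite{MS23}.

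\begin{theorem}\label{thm:mix}
For $\delta\in(0,1/2)$, excess risk $\eps$ is attained with probability $1-\delta$ from
$CK(\eps^{-3}\log(2K)+\eps^{-2}\log(1/\delta))$ samples. The exponent $3$ is optimal for every $K\ge2$.
\end{theorem}

\section{Discussions}
\textbf{Closure properties.} Condition (iii) of Corollary~\ref{cor:equiv} is preserved when two functions are replaced by their average, minimum or maximum, since we can concatenate their lists $e_1,\dots,e_k$. It is also preserved by the union of two classes on the same domain. These operations therefore preserve dimension-free learnability of admissible classes.

\textbf{The role of smoothness.} None of the upper bounds uses smoothness or contractivity. Smoothness is not sufficient either: $-\|\theta\|^2/2$ violates (iii) at the origin. Adding this single function to the convex losses on $\cB_1^d$ destroys dimension-free learnability.

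\textbf{Limitations.} Our guarantees concern the branching learner and regularized ERM, not a single SGD run. By Theorem~\ref{thm:lower}, no method making polynomially many gradient queries can have them. The characterization needs admissibility, since a class consisting of one known function is trivially learnable. Finally, the proofs use Euclidean geometry, and we do not determine the optimal rates in low dimension.

\appendix
\section{Technical results}
Besides Hoeffding's inequality, we use the following classical facts; see \cite{BLM13,LT91} for the first and third.
\begin{itemize}[leftmargin=12pt,noitemsep]
\item \emph{Bernstein's inequality.} The mean of $m$ i.i.d.\ variables in $[-B,B]$ with second moment at most $\sigma^2$ is within $\sigma\sqrt{2y/m}+2By/m$ of its expectation with probability at least $1-2e^{-y}$.
\item \emph{Fano's inequality.} If $w$ is uniform on $W$ and $\mathrm{KL}(\mu_w\|\mu_0)\le a$ for all $w$, then any rule identifies $w$ from $n$ samples of $\mu_w$ with probability at most $(na+\log2)/\log|W|$.
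\item \emph{Symmetrization and contraction.} If $v,v_1,\dots,v_N$ are i.i.d.\ in $\cB_1^d$ and $\chi$ is $L$-Lipschitz, then
\begin{equation}\label{eq:contr}
\E\sup_{\|u\|\le r}\Big\{\E_v\chi(\ip vu)-\frac1N\sum_{i=1}^N\chi(\ip{v_i}u)\Big\}\le\frac{2Lr}{\sqrt N}.
\end{equation}
\item \emph{The minimax theorem.} A continuous payoff on a product of two compact metric spaces has a value and optimal mixed strategies.
\end{itemize}
The next lemma is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann. We recall the proof from \cite{LT91}.

\begin{lemma}\label{lem:sudakov}
Let $|\cdot|_*$ be a seminorm on $\R^d$ with $\E|G|_*\le w$ for a standard Gaussian vector $G$, where $w>0$. If $x_1,\dots,x_N\in\cB_r^d$ satisfy $|x_i-x_j|_*>\eps$ for $i\ne j$, then $N\le2\exp(8w^2r^2/\eps^2)$.
\end{lemma}
\begin{proof}
Let $S=\{x:|x|_*\le\eps/2\}$ and $\sigma=\eps/(4w)$. Markov's inequality gives $\mathbb P(\sigma G\in S)\ge1/2$. Since $S$ is symmetric, a change of variables and Jensen's inequality give $\mathbb P(\sigma G\in x_i+S)\ge\frac12e^{-r^2/(2\sigma^2)}$. These $N$ events are disjoint.
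\end{proof}

\begin{lemma}\label{lem:code}
There is $W\subseteq\{\pm d^{-1/2}\}^d$ with $|W|\ge e^{d/8}$ and $\ip w{w'}\le1/2$ for distinct $w,w'\in W$. For $\cK=\conv(W\cup\{0\})$ and every $\theta\in\cB_1^d$,
\begin{equation}\label{eq:code}
1-\max_{w\in W}\ip w\theta\le81\dist(\theta,\cK)^2+65(1-\|\theta\|).
\end{equation}
\end{lemma}
\begin{proof}
Choose $W$ greedily. By Hoeffding's inequality, each chosen point excludes at most a fraction $e^{-d/8}$ of the cube.

Let $\rho=\dist(\theta,\cK)$ and $x=\Pi_\cK(\theta)=\sum_w\lambda_ww$, with $\lambda_w\ge0$ and $\sum_w\lambda_w\le1$. Let $w$ have the largest weight. The bound on inner products gives $\|x\|^2\le(1+\sum_{w'}\lambda_{w'}^2)/2\le(1+\lambda_w)/2$. Hence $\|x-w\|\le2(1-\lambda_w)\le8(1-\|x\|)$, and so $\|\theta-w\|\le9\rho+8(1-\|\theta\|)$. Substituting this in $1-\ip w\theta=(\|\theta-w\|^2+1-\|\theta\|^2)/2$ proves \eqref{eq:code}.
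\end{proof}

A \emph{$\gamma$-halfspace} is a set $\{u:\ip vu\ge\gamma\}$ with $\|v\|\le1$. The following dichotomy combines the duality scheme of \cite{AK92} with the classical margin perceptron.

\begin{lemma}\label{lem:pq}
Let $A\subseteq\cB_2^d$ be compact, $\gamma\in(0,1]$, $m=\lceil4/\gamma^2\rceil$ and $M\in\mathbb N$. At least one of the following holds.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $A$ is covered by at most $257M^4/\gamma^2$ many $\gamma$-halfspaces.
\item There are $u_1,\dots,u_M\in A$ such that every $4\gamma$-halfspace contains $u_j$ for fewer than $2m$ indices $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $A\neq\emptyset$ and put $\pi=1/(4M^2)$. Suppose first that every probability measure on $A$ gives mass at least $\pi$ to some $2\gamma$-halfspace. Let $\chi(t)=\min\{1,(t/\gamma-1)_+\}$. By the minimax theorem, there is a random $v\in\cB_1^d$ with $\E\chi(\ip vu)\ge\pi$ for all $u\in A$. Draw $N=\lfloor256M^4/\gamma^2\rfloor+1$ copies of $v$. The right side of \eqref{eq:contr} is $4/(\gamma\sqrt N)<\pi$. For some realization we therefore have $\sum_i\chi(\ip{v_i}u)>0$ for all $u\in A$, which gives (a).

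Otherwise, some probability measure on $A$ gives mass less than $\pi$ to every $2\gamma$-halfspace. Draw $u_1,\dots,u_M$ independently from it. Suppose that a $4\gamma$-halfspace contains $u_j$ for all $j\in S$, where $|S|=2m$. Starting at $x_0=0$, set $x_{t+1}=x_t+u_j$ as long as some $j\in S$ has $\ip{x_t}{u_j}\le2\gamma\|x_t\|$. Then
\[
\|x_t\|\ge4\gamma t,\qquad\|x_{t+1}\|^2\le\|x_t\|^2+4\gamma\|x_t\|+4.
\]
If $\|x_t\|\ge2/\gamma$, the second inequality gives $\|x_{t+1}\|\le\|x_t\|+3\gamma$. If not, $\|x_{t+1}\|\le2/\gamma+2\le4/\gamma$. Hence $\|x_t\|\le4/\gamma+3\gamma t$, and the process stops after at most $m$ steps.

The final point is a non-zero sum of at most $m$ sampled points. Its direction defines a $2\gamma$-halfspace containing $u_j$ for at least $m$ indices not used in the sum. There are at most $(2M)^m$ index sequences for the sum, and at most $M^m$ choices of $m$ other indices. By independence, the probability of such a configuration is at most $(2M^2\pi)^m<1$. Some realization thus satisfies (b).
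\end{proof}

\section{Proofs of results in Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:entropy}}\label{pf:entropy}
Let $U\subseteq\Theta_\eps$ be a finite set whose distinct points satisfy $\varrho^2>21\eps\omega(\eps)$. It suffices to bound $|U|$, since a maximal such set is the required cover.

Fix $\theta\in U$. By Lemma~\ref{lem:tree} and Markov's inequality, with probability at least $1/2$ some $\phi\in\cC_\eps$ has $D(\theta,\phi)\le10\eps$. For some realization of $\cC_\eps$, this holds for at least half of $U$. There is therefore a single $\phi\in\Theta$ such that
\[
U'=\{\theta\in U:D(\theta,\phi)\le10\eps\}\quad\text{satisfies}\quad|U'|\ge\tfrac12e^{-24H(\eps)}|U|.
\]
Since $D(\theta,\phi)\ge\frac\alpha2\|\theta-\phi\|^2$ and $\Theta$ has diameter at most $2$, all points of $U'$ lie within $r=5\sqrt{\eps/\max\{\alpha,\eps\}}$ of $\phi$. Hence $|f(\theta;z)-f(\theta';z)|\le\omega(\eps)$ for $\theta,\theta'\in U'$.

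Define the seminorm $|u|_*=\E\max_p|\ip{v_p(\phi;Z)}u|$. The definition and non-negativity of the divergence give
\[
|f(\theta;z)-f(\theta';z)|\le D(\theta,\phi;z)+D(\theta',\phi;z)+\max_p|\ip{v_p(\phi;z)}{\theta-\theta'}|.
\]
Thus $\varrho(\theta,\theta')^2\le\omega(\eps)(20\eps+|\theta-\theta'|_*)$ on $U'$, so distinct points of $U'$ have $|\theta-\theta'|_*>\eps$. The Gaussian maximal inequality gives $\E|G|_*\le\sqrt{2\log(2P)}$. Lemma~\ref{lem:sudakov}, applied to $U'-\phi$, yields $|U'|\le2e^{400H(\eps)}$. Therefore $|U|\le4e^{424H(\eps)}$, and the claim follows because $H(\eps)\ge(\log2)/16$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
We run the learner at accuracy $\eps\ge\xi$ and prove excess risk $C\eps$. Rescaling $\eps$ then gives the theorem. To treat both statements together, take $B=2$ whenever $\alpha>0$. Put $x=\log(16/\delta)$. The trees use at most $Cx/\eps^2$ samples, so we may assume that the number of remaining samples satisfies
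\begin{equation}\label{eq:m}
m\ge BH(\eps)/\eps+x/\eps^2.
\end{equation}

Let $\theta^*$ minimize $F$. By Lemma~\ref{lem:tree}, each tree contains a point of excess risk at most $6\eps$ with probability at least $1/2$. With probability at least $1-\delta/2$, their union $\cC$ therefore contains such a point $\phi^*$. Condition on such a $\cC$, and note that $\log|\cC|\le24H(\eps)+x$. With $\hat F$ computed on the remaining samples, define
\[
X(\theta)=(\hat F-F)(\theta)-(\hat F-F)(\theta^*).
\]

\emph{The chains.} Let $\eps_j=2^j\eps$, and let $J$ be the first index with $\eps_J\ge2$. Then $\eps_J<4$ and $\Theta_{\eps_J}=\Theta$. For $0\le j\le J$, let $U_j$ be the cover of $\Theta_{\eps_j}$ from Lemma~\ref{lem:entropy}, and let $\pi_j:\Theta_{\eps_j}\to U_j$ select a $\varrho$-nearest point. Each $\theta\in\cC$ is joined to $\theta^*$ by links of three types.
\begin{enumerate}[label=(\alph*),noitemsep]
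\item Join $\theta\in\cC$ to $\pi_j(\theta)$, where $j$ is the least index with $\cE(\theta)\le\eps_j$. Here $\varrho^2\le21B(\eps+2\cE(\theta))$.
\item For $j\in[J]$, join each $\theta'\in U_{j-1}$ to $\pi_j(\theta')$. Here $\varrho^2\le21\eps_j\omega(\eps_j)$. There are at most $e^{CH(\eps_j)}$ such links, since $H(\eps_{j-1})\le4H(\eps_j)$.
\item Join each point of $U_J$ to $\theta^*$. Since $\varrho^2\le B^2\le\eps_J\omega(\eps_J)$, these links obey the bounds of (b) for $j=J$.
\end{enumerate}
Apply Bernstein's inequality to the increment of $X$ along every link. Use $y=C(H(\eps)+x)$ in (a), and $y=CH(\eps_j)+x+J-j$ in (b) and (c). The total failure probability is at most $8e^{-x}=\delta/2$.

\emph{Summing the increments.} By \eqref{eq:m}, $B(H(\eps)+x)/m\le3\eps$. A link of type (a) therefore contributes at most $C(\eps+\sqrt{\eps\cE(\theta)})$. The rest of the chain contributes at most $C(S_1+S_2+S_3)$, where
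\[
S_1=\sum_{j=1}^J\sqrt{\frac{\omega(\eps_j)\log(2P)}{m\max\{\alpha,\eps_j\}}},\qquad
S_2=\sum_{j=1}^J\sqrt{\frac{\eps_j(x+J-j)}m},\qquad
S_3=\sum_{j=1}^J\frac{B(H(\eps_j)+x+J)}m.
\]
In $S_1$, the factor $\sqrt{\omega(\eps_j)/\max\{\alpha,\eps_j\}}$ is at most $\sqrt{B/\eps_j}$ when $\eps_j\ge\alpha$. When $\eps_j<\alpha$, it is at most $\sqrt{10/\alpha}\,(\eps_j/\alpha)^{1/4}$, and $B=2$ in this case. Both parts are geometric sums, so
\[
S_1\le C\sqrt{\frac{B\log(2P)}{m\max\{\alpha,\eps\}}}=C\sqrt{\frac{B\eps H(\eps)}m}\le C\eps.
\]
Since $\eps_j\le4\cdot2^{-(J-j)}$, we have $S_2\le C\sqrt{x/m}\le C\eps$. Since $H(\eps_j)\le2^{-j}H(\eps)$ and $J\le\log_2(4/\eps)$, we have $S_3\le C(\eps+J^2\eps^2)\le C\eps$.

We conclude that $|X(\theta)|\le C(\eps+\sqrt{\eps\cE(\theta)})$ for all $\theta\in\cC$. The output $\hat\theta$ satisfies $\hat F(\hat\theta)\le\hat F(\phi^*)$, so
\[
\cE(\hat\theta)\le\cE(\phi^*)+|X(\phi^*)|+|X(\hat\theta)|\le C\eps+C\sqrt{\eps\cE(\hat\theta)}.
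\]
Solving this inequality gives $\cE(\hat\theta)\le C\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\emph{The loss.} Let $\kappa_0=\max\{2\alpha,12800\eps\}$, which is at most $1/20$ when $c$ is small. Set
\[
b=\lfloor\log_2P\rfloor,\quad k=\Big\lfloor\frac1{16\kappa_0^2}\Big\rfloor\ge25,\quad d=bk,\quad\kappa=\frac1{4\sqrt k},\quad q=\frac\kappa{50},\quad\tau=128\eps.
\]
Then $\kappa_0\le\kappa\le\min\{2\kappa_0,1/20\}$ and $\tau\le q/2$. Split the coordinates into $k$ blocks of size $b$, and write $\theta_I$ for block $I\in[k]$. Take $W$ and $\cK$ from Lemma~\ref{lem:code}. The caps $\{\theta\in\cB_1^d:\ip w\theta>7/8\}$, $w\in W$, are disjoint because $\|w+w'\|\le\sqrt3<7/4$ for $w\ne w'$. Let $\psi(t)=(t-7/8)_+^2$. For $z=(I,A)$ with $I\in[k]$ and $A\subseteq W$, define
\begin{equation}\label{eq:hard}
f(\theta;z)=-\frac{\|\theta_I\|_1}{4\sqrt b}+h_A(\theta),\qquad h_A(\theta)=\frac\alpha2\|\theta\|^2+\frac18\dist(\theta,\cK)^2+\sum_{w\in A}\psi(\ip w\theta).
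\end{equation}
The first term of $f$ is a minimum of $2^b\le P$ linear functions with gradients of norm $1/4$. At every point, at most one summand of the last sum is non-zero. Each piece is therefore $\alpha$-strongly convex, with gradient norm at most $\alpha+3/4\le1$. Its gradient has Lipschitz constant at most $\alpha+1/4+2\le3$.

\emph{The distributions.} Under $\mu_0$, let $I$ be uniform, and independently include each $w\in W$ in $A$ with probability $q$. Define $\mu_w$ in the same way, except that $w$ is included with probability $q-\tau$. Write $t(\theta)=\max_w\ip w\theta$ and $\rho=\dist(\theta,\cK)$. The risk under $\mu_0$ is
\[
F_0(\theta)=-\kappa\frac{\|\theta\|_1}{\sqrt d}+\frac\alpha2\|\theta\|^2+\frac{\rho^2}8+q\psi(t(\theta)).
\]
It takes a common value $F_0^*$ on $W$. Using $\|\theta\|_1\le\sqrt d\|\theta\|$, $\psi(1)-\psi(t)\le(1-t)/4$ and \eqref{eq:code}, we obtain
\[
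F_0(\theta)-F_0^*\ge\Big(\kappa-\alpha-\frac{65q}4\Big)(1-\|\theta\|)+\Big(\frac18-\frac{81q}4\Big)\rho^2\ge0.
\]
The risk under $\mu_w$ is $F_0(\theta)-\tau\psi(\ip w\theta)$. It equals $F_0^*-2\eps$ at $w$, and it is at least $F_0^*$ outside the cap of $w$. An output with excess risk at most $\eps$ must lie in that cap, and so it identifies $w$.

\emph{Samples.} We have $\mathrm{KL}(\mu_w\|\mu_0)\le\tau^2/(q(1-q))\le2\tau^2/q$. Fano's inequality and $d\ge25$ give $2n\tau^2/q\ge3d/32-\log2\ge d/16$. Hence
\[
n\ge\frac{dq}{32\tau^2}\ge\frac{cb}{\kappa\eps^2}\ge\frac{c\log P}{\eps^2\max\{\alpha,\eps\}}.
\]

\emph{Queries.} Consider a learner making at most $Q$ queries. Couple its runs under $\mu_0$ and $\mu_w$ so that the samples differ only in the membership of $w$. Under $\mu_0$, its queries and its output touch at most $Q+1$ caps. If the cap of $w$ is not among them, the two runs coincide and the run under $\mu_w$ fails. Averaging over $w$ gives $Q+1\ge\frac34e^{d/8}$. For $\alpha=0$ we have $d\ge c\log P/\eps^2$, which proves the claim.\qed

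\subsection{Proof of Theorem~\ref{thm:char}}\label{pf:char}
\emph{Upper bound.} We first show that branching subgradients of norm $G\ge1$, with $\alpha=0$ and slack $\xi>0$, can be chosen measurably if the slack is doubled. Take a dense sequence $(g_i,\phi_i)$ in the separable space $\cF\times\Theta$. Assign to $(g,\phi)$ the list of the first pair with $2\|g-g_i\|_\infty+(G+1)\|\phi-\phi_i\|\le\xi$. This choice is measurable, and it satisfies \eqref{eq:branch} with slack $2\xi$. The upper bound now follows from Theorem~\ref{thm:upper}, applied to the losses $g/32$ at accuracy $\eps/32$.

\emph{Lower bound.} Let $n=n_\cF(\eps)$, and fix $g\in\cF$ and $\phi\in\Theta$. For $\Delta\in[8\eps,2]$, set
\[
A_\Delta=\{u\in\Theta-\phi:g(\phi+u)\le g(\phi)-\Delta\},\qquad\gamma=\frac\Delta{16},\qquad m=\Big\lceil\frac4{\gamma^2}\Big\rceil,\qquad M=(4m)^{n+1}.
\]
We claim that alternative (b) of Lemma~\ref{lem:pq} fails for $A_\Delta$. Suppose instead that $u_1,\dots,u_M$ satisfy it. For $S\subseteq[M]$, let
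\[
h_S(\theta)=\dist\big(\theta-\phi,\ \conv(\{0\}\cup\{u_i:i\in S\})\big).
\]
This function is convex and $1$-Lipschitz, so it belongs to $\cF$. Under $\mu_0$, the loss is $g$ with probability $1/4$ and $h_S$ with probability $3/4$, where $S$ contains each index independently with probability $1/(4m)$. Define $\mu_j$ in the same way, but with $S$ conditioned to contain $j$. Then $\mu_j\le4m\,\mu_0$ as measures. The risk $F_j$ under $\mu_j$ satisfies
\[
F_j(\phi+u_j)\le\frac{g(\phi)-\Delta}4.
\]
For $u\ne0$, let $J(u)=\{i:\ip{u/\|u\|}{u_i}\ge\Delta/4\}$, and let $J(0)=\emptyset$. By (b), $|J(u)|<2m$. If $j\notin J(u)$, then under $\mu_j$ the set $S$ misses $J(u)$ with probability at least $1/2$. On that event $h_S(\phi+u)\ge(\|u\|-\Delta/4)_+$. Since $g$ is $1$-Lipschitz,
\[
F_j(\phi+u)\ge\frac{g(\phi)-\|u\|}4+\frac38\Big(\|u\|-\frac\Delta4\Big)_+\ge\frac{g(\phi)}4-\frac\Delta{16}.
\]
Such a point has excess risk at least $3\Delta/16>\eps$. A learner with output $\phi+\hat u$ can therefore succeed under $\mu_j$ only if $j\in J(\hat u)$. Averaging over $j$ gives
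\[
\frac34\le\frac1M\sum_{j=1}^M\mathbb P_{\mu_j}\big(j\in J(\hat u)\big)\le\frac{(4m)^n}M\,\E_{\mu_0}|J(\hat u)|\le\frac12,
\]
a contradiction.

Alternative (a) thus holds. Since $\gamma\ge\eps/2$ and $n\ge1$, the set $A_\Delta$ is covered by at most $(2/\eps)^{Cn}$ halfspaces $\{u:\ip vu\ge\Delta/16\}$ with $\|v\|\le1$. Form a list from the zero vector and all the vectors $-32v$ obtained at the levels $\Delta=2^i\cdot8\eps\le2$, $i\ge0$. There are at most $1/\eps$ levels, so the list has at most $(2/\eps)^{Cn}$ entries.

Let $\theta\in\Theta$. If $g(\phi)-g(\theta)\le8\eps$, the zero vector verifies \eqref{eq:branch} with $\xi=8\eps$. Otherwise $g(\phi)-g(\theta)\in[\Delta,2\Delta]$ for one of the levels. Some entry then satisfies $\ip{-32v}{\theta-\phi}\le-2\Delta\le g(\theta)-g(\phi)$. Since $g$ and $\phi$ were arbitrary, $P_\cF(8\eps)\le(2/\eps)^{Cn}$.\qed

\subsection{Proof of Theorem~\ref{thm:erm}}\label{pf:erm}
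\emph{Part (a).} Put $b=\log(2P)$. We assume $n\ge b$, since the bound is trivial otherwise. The regularized loss has $(P,\lambda,\xi)$-branching subgradients $v_p(\phi;z)+\lambda\phi$ of norm $2$. Run \eqref{eq:sgd} with these vectors, with steps $\eta_t=2/(\lambda(t+1))$, and with samples $z_{i_t}$, where the $i_t$ are independent and uniform on $[n]$. Follow the branch that targets $\hat\theta_\lambda$, as in Lemma~\ref{lem:tree}, and let $a_t=\E\|\phi_t-\hat\theta_\lambda\|^2$. Averaging \eqref{eq:branch} over $i_t$ and using the minimality of $\hat\theta_\lambda$ gives
\[
a_t\le(1-\lambda\eta_t)a_{t-1}+2\eta_t\xi+4\eta_t^2.
\]
Multiplying by $t(t+1)$ and summing, we get
\begin{equation}\label{eq:track}
a_t\le\frac{2\xi}\lambda+\frac{16}{\lambda^2(t+1)},
\end{equation}
which also holds for $t=0$.

Let $X=F-\hat F$ and $t_j=2^j-1$, and let $J$ be the largest integer with $2^J\le n/b$. Fix $j\in[J]$ and a word $w\in[P]^{t_j}$. Let $\phi,\phi'$ be the points on its branch at times $t_j$ and $t_{j-1}$. Put $Y_w=|X(\phi)-X(\phi')|/\|\phi-\phi'\|$, with $0/0=0$. Condition on $i_1,\dots,i_{t_j}$ and on the samples they select, which fixes $\phi$ and $\phi'$. The selected samples contribute at most $2t_j/n$ to $Y_w$. The others contribute independent centered terms, each in an interval of length $2/n$. Hoeffding's inequality and a union bound over words give $\E\max_wY_w^2\le C2^jb/n$. By Cauchy--Schwarz and \eqref{eq:track}, the targeting branch satisfies
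\[
\E|X(\phi_{t_j})-X(\phi_{t_{j-1}})|\le C\sqrt{\frac{2^jb}n}\Big(\sqrt{\frac\xi\lambda}+\frac{2^{-j/2}}\lambda\Big).
\]
Also $\E X(\phi_0)=0$ and $\E|X(\hat\theta_\lambda)-X(\phi_{t_J})|\le2\sqrt{a_{t_J}}$. Summing gives
\[
\E X(\hat\theta_\lambda)\le C\sqrt{\xi/\lambda}+C(J+1)\lambda^{-1}\sqrt{b/n}.
\]
The claim follows from $\E\hat F(\hat\theta_\lambda)\le\min F+\lambda/2$.

\emph{Part (b).} Now set
\[
b=\lfloor\log_2P\rfloor,\quad k=\Big\lfloor\frac n{400b}\Big\rfloor,\quad d=bk,\quad\kappa=\frac1{4\sqrt k},\quad q=10^{-4},\quad\lambda_0=\sqrt\kappa,\quad r=\frac{\sqrt\kappa}{10}.
\]
For $C$ large, $d\ge n/800$ and $\kappa\le q/40$. Take the blocks, $W$, $\cK$ and $\mu_0$ as in Appendix~\ref{pf:lower}, with these parameters. On $\cB_{1/2}^d\times[0,1/2]$, define
\[
f(\theta,s;I,A)=-\frac{\|\theta_I\|_1}{4\sqrt b}+\frac12\dist(\theta,r\cK)+\frac14\max_{w\in A}\Big(\ip w\theta-\frac r2\Big)_+-\frac{\lambda_0s}4,
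\]
where an empty maximum is $0$. This is a minimum of $2^b$ convex $2$-Lipschitz functions. Halving it only rescales $\lambda$ and $\cE$, so we analyze it as written. The problems in $\theta$ and $s$ separate. If $\lambda\ge\lambda_0$, the regularized minimizer has $s\le1/4$, and hence excess risk at least $\lambda_0/16$.

To handle $\lambda<\lambda_0$, let $\hat p\in\R^k$ hold the empirical frequencies of the blocks. We have $\|\hat p\|^2\ge1/k$ and $\E\|\hat p\|^2\le1/k+1/n$. Thus $\|\hat p\|^2\le1.1/k$ except with probability $10k/n\le1/40$. Also $|W|(1-q)^n\ge e^{n/6400-n/9000}\ge1$, so except with probability $1/e$, some $w\in W$ lies in none of the sampled sets $A$. Both events hold together with probability at least $1/2$, and neither depends on $\lambda$.

On these events, the $\theta$-part of the regularized empirical risk at $rw$ is $-\kappa r+\lambda r^2/2\le-0.95\kappa r$. Let $\hat\theta$ be any minimizer, $x=\Pi_{r\cK}(\hat\theta)$ and $\rho=\|\hat\theta-x\|$. By Cauchy--Schwarz, the value at $\hat\theta$ is at least
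\[
-\tfrac14\|\hat p\|\|\hat\theta\|+\rho/2\ge-1.05\kappa(\|x\|+\rho)+\rho/2\ge-1.05\kappa\|x\|.
\]
Hence $\|x\|\ge0.9r$. Since $x\in r\cK$, some $w'\in W$ has $\ip{w'}x\ge\|x\|^2/r\ge0.81r$. Let $F_1$ be the $\theta$-part of the population risk. Its first and third terms together are $\frac12$-Lipschitz, so
\[
F_1(\hat\theta)\ge F_1(x)\ge-\kappa r+\frac{0.31qr}4\ge\frac{qr}{20},
\]
whereas $F_1(0)=0$. For every $\lambda$, the excess risk is therefore at least $c\sqrt\kappa\ge c(\log P/n)^{1/4}$.\qed

\subsection{Proof of Corollary~\ref{cor:equiv}}\label{pf:equiv}
We choose branching subgradients measurably as in Appendix~\ref{pf:char}.

(i)$\Rightarrow$(ii) is the lower bound of Theorem~\ref{thm:char}.

(ii)$\Rightarrow$(iii). Take branching subgradients with slack $\xi/2$, and put $e_p=v_p/32$ and $\gamma=\xi/64$.

(iii)$\Rightarrow$(i). Apply (iii) with $\xi=c\eps$. We may assume $\gamma\le1$. Since $g(\theta)-g(\phi)\ge-2$ always, the vectors $\pm(2/\gamma)e_j$ are $(2k,0,\xi)$-branching subgradients of norm $2/\gamma$. Apply Theorem~\ref{thm:upper} to the losses $\gamma g/2$ at accuracy $\gamma\eps/2$.

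(ii)$\Rightarrow$(iv). Apply Theorem~\ref{thm:erm}(a) to the losses $g/32$, with $\lambda=c\eps$, $\xi=\lambda^3$ and $n$ large. The same estimator is regularized ERM for the losses $g$ with parameter $32\lambda$.

(iv)$\Rightarrow$(i) follows from Markov's inequality.\qed

\section{Proofs of results in Section~\ref{sec:app}}\label{pf:app}
A convex $1$-Lipschitz function on $\Theta$ extends to such a function on $\R^d$, so it has a subgradient of norm at most $1$ at every point. Measurability is handled as in Appendix~\ref{pf:char}.

\subsection{Proof of Theorem~\ref{thm:clip}}
A clipped loss has two convex pieces, so Lemma~\ref{lem:pieces} and Theorem~\ref{thm:upper} give the first upper bound.

Let $g$ be quasi-convex, and consider the levels $\Delta=2^i\xi\le2$, $i\ge0$. Each set $A_\Delta$, defined as in Appendix~\ref{pf:char}, is compact and convex, and its points have norm at least $\Delta$. If it is non-empty, the direction $v$ of its point of least norm satisfies $\ip vu\ge\Delta$ on $A_\Delta$. As at the end of that appendix, the vectors $-2v$ and the zero vector are branching subgradients with slack $\xi$. They have norm at most $2$, and there are at most $2+\log_2(2/\xi)$ of them. Theorem~\ref{thm:upper}, applied to $g/2$ with $\xi=c\eps$, gives the second upper bound.

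For the lower bound, take \eqref{eq:hard} with $P=2$ and $\alpha=0$, so that $b=1$. Replace each sample $(I,A)$ by the loss $h_A$ with probability $1/2$, and by each of $\min\{\theta_I/2,0\}$ and $\min\{-\theta_I/2,0\}$ with probability $1/4$. All three are clipped convex losses, the first with a clipping level above its maximum. Their mean is $f(\theta;I,A)/2$. A learner for clipped losses at accuracy $\eps$ thus gives a learner for \eqref{eq:hard} at accuracy $2\eps$, and Theorem~\ref{thm:lower} applies. Since clipped losses are quasi-convex, the lower bound holds for both classes.\qed

\subsection{Proof of Theorem~\ref{thm:index}}
Let $N$ be a $\frac12$-net of the unit sphere of $\R^K$ with $|N|\le5^K$. Then $\|y\|\le2\max_{e\in N}\ip ey$ for all $y\in\R^K$. The vectors $\nabla h(\phi;z)-2U_z^\top e$, $e\in N$, are therefore $(5^K,0,0)$-branching subgradients of norm $3$. Theorem~\ref{thm:upper} applied to $f/3$ gives the upper bound. The loss \eqref{eq:hard} with $P=2^K$ and $\alpha=0$ belongs to the class, with $U_z\theta=\theta_I$. Theorem~\ref{thm:lower} gives the lower bound.\qed

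\subsection{Proof of Theorem~\ref{thm:mix}}
Consider $f(\sqrt K\theta';z)/\sqrt K$ on the domain $(\cB^d_{1/\sqrt K})^K\subseteq\cB_1^{dK}$. It is a minimum of $K$ convex $1$-Lipschitz functions, and its oscillation is at most $B=2/\sqrt K$. The last statement of Theorem~\ref{thm:upper}, at accuracy $\eps/\sqrt K$, gives the sample size. Taking $h_2,\dots,h_K$ constant in the parameter produces every clipped convex loss, so the lower bound follows from Theorem~\ref{thm:clip}.\qed

\end{document}
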